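# Linear classifiers achieve a constant fraction of the Bayes advantage in every zero-field ferromagnet with hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We study classification problems in which the class, the observed variables and any number of hidden variables jointly follow a ferromagnetic Ising model with no external field. The graph and the interaction strengths are arbitrary. We show that a linear classifier achieves a universal, though very small, fraction of the advantage of the Bayes optimal classifier over random guessing. Its weights come from nonnegative least squares. This follows from an extension to all graphs, for double random currents, of Lyons's capacity estimate for percolation on trees. If the observed variables form conditionally independent groups, none of which nearly determines the class, then a linear classifier has an error exponent within a constant factor of the optimal one. For the free measure on any infinite, connected, locally finite graph, a variable can be reconstructed from distant observations if and only if this can be done linearly.

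**Keywords** Learning theory · Linear classification · Hidden variables · Ising model · Capacity

## 1 Introduction

Features are often correlated through causes that nobody observes. The topic of a document affects its subtopics, subtopics reinforce one another, and one word may belong to several of them. The optimal rule for such data must weigh every explanation of the words it sees. Yet a weighted vote often does well.

Bshouty and Long (2012) gave an explanation for sources with one layer of conditionally independent hidden variables. If each hidden variable affects many observed variables of its own, then it can be estimated by an average, and a linear classifier is nearly optimal. This leaves open whether linear classifiers owe their success to the hidden variables being easy to estimate. In a deep network with cycles and weak effects, a nonlinear rule might find evidence that every weighted vote misses.

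We prove that, up to a constant factor, this cannot happen when the variables are binary, the interactions are pairwise and attractive, and the two values are treated symmetrically. The constant does not depend on the size, depth, degrees or interaction strengths of the network. Our guarantee is coarser than that of Bshouty and Long, and it needs a symmetry that theirs does not. In return, it needs no structural assumption.

The proof runs as follows. The information that the observations carry about the class is at most the probability that a certain random cluster joins the class to an observed variable. The information available to linear rules is a capacity, which we show behaves much like an electrical one. We then remove random clusters one at a time, starting each on a layer between the class and the observations. If the capacity failed to decay, we would accumulate many nearly uncorrelated linear estimates of the class. Restoring the vertices near the class would let us combine them in a subnetwork with far more capacity than the whole network. A monotonicity lemma rules this out.

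## 2 Definitions

### 2.1 The source

A *network* $G$ consists of a finite set $V$ and couplings $J_{xy}\in[0,\infty)$ for unordered pairs of distinct vertices. Its edges are the pairs with $J_{xy}>0$. It defines the distribution
$$\Pr(\sigma)\propto\exp\Big(\sum_{xy}J_{xy}\sigma_x\sigma_y\Big),\qquad \sigma\in\{-1,1\}^V .$$

A *ferromagnetic source* is a network with a vertex $o$ and a set $S\subseteq V\setminus\{o\}$. The class is $Y=\sigma_o$, the observation is $\mathbf X=\sigma_S$, and all other variables are hidden. For example, the two-tiered sources in Theorem 4 of Bshouty and Long are trees of this kind.

Let $f=\mathbf E(Y\mid \mathbf X)$ and $I=\mathbf E f^2$. The Bayes error is $\mathrm{opt}=(1-\mathbf E|f|)/2$. The *advantage* of a classifier is one minus twice its error rate.

### 2.2 Capacity

For real vectors $\alpha,\beta$, write
$$\Sigma_G(\alpha,\beta)=\mathbf E[(\alpha\cdot\sigma)(\beta\cdot\sigma)],\qquad \Delta_e(\alpha,\beta)=\partial\Sigma_G(\alpha,\beta)/\partial J_e .$$
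We identify a vertex with its unit vector, write $\Sigma\alpha(x)=\Sigma(\alpha,x)$, and omit $G$ when it is clear. A *subnetwork* $G\setminus A$ is obtained by deleting the vertices in $A$. Its covariance matrix is extended by zero to those vertices. A *charge on $A$* is a nonnegative vector supported in $A$.

**Definition 1** For a charge $h$, the *capacity* of $A$ is
$$R_G(h,A)=\max_w\,\{2\Sigma(h,w)-\Sigma(w,w)\},$$
where $w$ ranges over charges on $A$. The maximizer is the *equilibrium charge* for $(h,A)$. We write $\rho_G(A,B)$ for the maximum of $\Sigma(\mu,\nu)$ over charges $\mu$ on $A$ and $\nu$ on $B$ with $\Sigma(\mu,\mu),\Sigma(\nu,\nu)\le1$. In a subnetwork, both maxima use only the vertices that are present.

Since $\Sigma$ is positive definite, the equilibrium charge $w$ is unique and continuous in $J$. Hence $R$ can be differentiated in $J$ with $w$ held fixed. The optimality conditions are
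$$\Sigma w\ge\Sigma h\text{ on }A,\qquad \Sigma w=\Sigma h\text{ on }\operatorname{supp}w,\qquad \Sigma(w,w)=\Sigma(h,w)=R(h,A).\tag{1}$$

The entries of $\Sigma$ are nonnegative (Lemma 1 below). Therefore $R(h,A)$ is subadditive in $A$, and it equals the maximum of $\Sigma(h,w)^2/\Sigma(w,w)$. It follows that $\sqrt{R(h,A)}$ is subadditive in $h$, that $R(o,A)=\rho(\{o\},A)^2$, and that
$$R(h,A)\le\rho(A,B)^2\,\Sigma(h,h)\le\Sigma(h,h)\quad\text{for every charge $h$ on }B.\tag{2}$$

### 2.3 Probability tools

**Lemma 1** (Griffiths 1967; Kelly and Sherman 1968) *For all vertices $x,y,z$ and pairs $e$, we have $\Sigma(x,y)\ge0$, $\Delta_e(x,y)\ge0$ and $\Sigma(x,z)\ge\Sigma(x,y)\Sigma(y,z)$.*

So lowering couplings or deleting vertices can only decrease the entries of $\Sigma$, a fact we use without comment. Also $\Sigma(x,y)\ge\tanh J_{xy}$, and $\Sigma(x,y)>0$ exactly when $x$ and $y$ lie in the same component.

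**Lemma 2** (Ding, Song and Sun 2023, Corollary 1.3) *If the distribution is reweighted by $e^{g\cdot\sigma}$, for any $g\in\mathbf R^V$, then the covariance of $\sigma_x$ and $\sigma_y$ is at most $\Sigma(x,y)$.*

A *current* $n$ assigns a nonnegative integer to each edge, and has weight $\omega(n)=\prod_e J_e^{n_e}/n_e!$. Its set of *sources* $\partial n$ consists of the vertices at which the incident values have an odd sum. Write $xy$ for the symmetric difference $\{x\}\triangle\{y\}$. Let $Z_G(A)=\sum_{\partial n=A}\omega(n)$ and $Z_G=Z_G(\emptyset)$. Expanding the exponential gives $\Sigma(x,y)=Z_G(xy)/Z_G$.

For a pair of currents, $x\leftrightarrow y$ means that a path of edges with $n_1+n_2>0$ joins $x$ to $y$. The *cluster* of $x$ is $\{y:x\leftrightarrow y\}$.

**Lemma 3** (Switching lemma; Griffiths, Hurst and Sherman 1970, Aizenman 1982) *On any finite multigraph, for any vertex set $A$ and bounded function $F$,*
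$$\sum_{\partial n_1=A,\ \partial n_2=xy}F(n_1+n_2)\,\omega(n_1)\omega(n_2)=\sum_{\partial n_1=A\triangle xy,\ \partial n_2=\emptyset}F(n_1+n_2)\,\omega(n_1)\omega(n_2)\,1_{x\leftrightarrow y}.$$

The *double current* is a pair of independent sourceless currents, each drawn with probability proportional to $\omega$. Let $\pi_G$ be the probability that the cluster of $o$ meets $S$.

## 3 Linear approximation

Throughout, $C=2^{513}$. We have made no attempt to reduce this constant.

**Theorem 1** *For any ferromagnetic source, let $\mathbf w$ minimize $\mathbf E(Y-\mathbf w\cdot\mathbf X)^2$ over nonnegative vectors. There is a $w_0\in\mathbf R$ such that $\operatorname{sign}(w_0+\mathbf w\cdot\mathbf X)$ has advantage at least $(1-2\,\mathrm{opt})/(8C)$.*

We will deduce this from the following comparison.

**Theorem 2** *For any ferromagnetic source,*
$$R_G(o,S)\le I\le\pi_G\le C\,R_G(o,S).$$

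The first inequality is Cauchy–Schwarz. Nearly all of the work goes into the last.

### 3.1 Removing clusters

**Lemma 4** *Let $K$ be the cluster of $x$ in the double current. Given $K$, the currents outside $K$ form a double current of $G\setminus K$. Moreover,*
$$\mathbf E\,\Sigma_{G\setminus K}(y,z)=\Sigma(y,z)-\Sigma(y,x)\Sigma(x,z).$$

*Proof* Let $\Omega(K)$ be the total weight of the pairs of sourceless currents inside $K$ that connect $K$. Both currents vanish on the edges leaving a cluster, so the weights factor. This proves the first claim and gives $\Pr(K)=\Omega(K)Z_{G\setminus K}^2/Z_G^2$.

By Lemma 3, $Z_G(yz)Z_G-Z_G(xz)Z_G(xy)$ is the weight of the pairs with sources $yz$ and $\emptyset$ in which $y\notin K$. In such pairs $y\leftrightarrow z$, so $z\notin K$ too. Their weight is therefore $\sum_{K\not\ni y,z}\Omega(K)Z_{G\setminus K}(yz)Z_{G\setminus K}$. Divide by $Z_G^2$. □

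**Lemma 5** $I\le\pi_G$.

*Proof* For $\xi\in\{-1,1\}^S$, let $Z_G[\xi]$ be the sum of $\omega(n)\prod_{x\in\partial n\cap S}\xi_x$ over currents with $\partial n\subseteq S$. Let $Z^o_G[\xi]$ be the same sum over currents with $\partial n\setminus S=\{o\}$. Then
$$\Pr(\mathbf X=\xi)=2^{-|S|}Z_G[\xi]/Z_G,\qquad f(\xi)=Z^o_G[\xi]/Z_G[\xi].$$

Contract $S$ to one vertex. The product of the signs attached to $n_1$ and $n_2$ depends only on $n_1+n_2$, so Lemma 3 applies. Decomposing according to the cluster of $o$ gives
$$Z_G[\xi]^2-Z_G^o[\xi]^2=\sum_{K\ni o,\ K\cap S=\emptyset}\Omega(K)\,Z_{G\setminus K}[\xi]^2 .$$
The uniform average of $Z_{G\setminus K}[\xi]$ over $\xi$ is $Z_{G\setminus K}$, and likewise for $G$. By Cauchy–Schwarz,
$$1-I=\sum_K\frac{\Omega(K)}{Z_G}\,2^{-|S|}\sum_\xi\frac{Z_{G\setminus K}[\xi]^2}{Z_G[\xi]}\ \ge\ \sum_K\Omega(K)\frac{Z_{G\setminus K}^2}{Z_G^2}=1-\pi_G .\qquad\square$$

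**Definition 2** A *removal process* is a continuous-time Markov chain $(H_s)$ on subnetworks, with $H_0=G$. In state $H$, each vertex $x$ of $H$ is selected at some rate $t_x(H)$. We then draw a fresh double current of $H$ and delete the cluster of $x$.

Write $\Gamma_s=\Sigma_{H_s}$. By Lemma 4, for fixed vectors $\alpha,\beta$,
$$\Gamma_s(\alpha,\beta)+\int_0^s\sum_x t_x(H_{s'})\,\Gamma_{s'}\alpha(x)\,\Gamma_{s'}\beta(x)\,ds'\quad\text{is a martingale.}\tag{3}$$
Set $\pi_H=1$ when $o$ has been deleted. The first claim of Lemma 4 then shows that $\pi_{H_s}$ is a submartingale, so
$$\pi_G\le\mathbf E\,\pi_{H_s}.\tag{4}$$

Our first use of the process gives an approximate form of the domination principle of potential theory.

**Lemma 6** *If charges $h,w$ satisfy $\Sigma w\le\Sigma h$ on $\operatorname{supp}w$, then $\Sigma w\le4\Sigma h$ everywhere.*

*Proof* Use the constant rates $t_x=w_x/\Sigma h(x)$ on $\operatorname{supp}w$, and zero elsewhere. With $D=\operatorname{diag}(t)$, we have $D\Sigma h=w$ and $D\Sigma w\le w$.

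All matrix inequalities here are entrywise. By (3), $\mathbf E\Gamma_s\ge\Sigma-s\Sigma D\Sigma$. Expanding $(\Sigma-\Gamma_s)D(\Sigma-\Gamma_s)\ge0$ then gives
$$\mathbf E(\Gamma_sD\Gamma_s)\ge\Sigma D\Sigma-2s\,\Sigma D\Sigma D\Sigma .$$
Integrating over $[0,1/2]$ and using (3) again, we get $\Sigma\ge\frac12\Sigma D\Sigma-\frac14\Sigma D\Sigma D\Sigma$. Applied to $h$, this yields $\Sigma h\ge\frac12\Sigma w-\frac14\Sigma w$. □

**Definition 3** For charges $h,w$, the *level function* is $\psi=\Sigma w/\Sigma h\in[0,\infty]$. It is defined on the components that meet $\operatorname{supp}(h+w)$, and sets such as $\{\psi\le a\}$ contain only vertices of those components.

**Lemma 7** *For $0<a<b<\infty$,*
$$R(h,\{\psi\ge b\})\le4\Sigma(h,w)/b\qquad\text{and}\qquad\rho(\{\psi\le a\},\{\psi\ge b\})\le4\sqrt{a/b}.$$

*Proof* Let $u$ be the equilibrium charge for $(h,\{\psi\ge b\})$. By (1) and Lemma 6, $\Sigma(u,h)\le\Sigma(u,w)/b\le4\Sigma(h,w)/b$.

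For the second claim, suppose the maximum $\rho$ is positive and is attained at $\mu,\nu$. Optimality gives $\Sigma\nu=\rho\Sigma\mu$ on $\operatorname{supp}\mu$, and $\Sigma\mu=\rho\Sigma\nu$ on $\operatorname{supp}\nu$. Let $\lambda$ be the maximum of $\Sigma\nu/\Sigma w$ on $\operatorname{supp}\nu$.

By Lemma 6, $\Sigma\nu\le4\lambda\Sigma w$, so $\rho\Sigma\mu\le4\lambda a\Sigma h$ on $\operatorname{supp}\mu$. By Lemma 6 again, $\rho\Sigma\mu\le16\lambda a\Sigma h$ everywhere. On $\operatorname{supp}\nu$ this gives $\rho^2\Sigma\nu\le16\lambda(a/b)\Sigma w$. Hence $\rho^2\le16a/b$. □

### 3.2 Deleting vertices

**Lemma 8** *For $e=\{x,y\}$ and any real vector $\alpha$, we have $\Delta_e(\alpha,\alpha)\le2\,\Sigma\alpha(x)\,\Sigma\alpha(y)$. In particular, if $\psi(x)$ is defined and finite, then*
$$\Delta_e(w,w)+\psi(x)^2\Delta_e(h,h)\le2\psi(x)\Delta_e(h,w).\tag{5}$$

*Proof* By Lemma 2, the covariance of $\sigma_x$ and $\sigma_y$ under the field $s\alpha$ is largest at $s=0$. So its second derivative there is nonpositive. That derivative is the joint cumulant of $\sigma_x,\sigma_y,\alpha\cdot\sigma,\alpha\cdot\sigma$, which equals $\Delta_e(\alpha,\alpha)-2\Sigma\alpha(x)\Sigma\alpha(y)$. For (5), take $\alpha=w-\psi(x)h$. □

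**Lemma 9** *For charges $h,k$ and any set $A$,*
$$\Sigma_G(h,h)-\Sigma_{G\setminus A}(h,h)\le R_G(h,A),\tag{6}$$
$$\Sigma_G(h,k)-\Sigma_{G\setminus A}(h,k)\le2\sqrt{R_G(h,A)R_G(k,A)}.\tag{7}$$
*If a set $U$ meets every path from $A$ to $B$, then $\rho(A,B)\le2\rho(A,U)$.*

*Proof* For couplings $J'$, let $Q(J')$ be the minimum of $\Sigma_{J'}(h-w,h-w)$ over charges $w$ on $A$. Thus $Q(J)=\Sigma_G(h,h)-R_G(h,A)$. Among couplings $0\le J'\le J$ with $Q(J')\ge Q(J)$, choose one with the smallest sum. Let $w$ be its equilibrium charge.

Suppose that an edge $e$ of $J'$ has an endpoint $x\in\operatorname{supp}w$. For all nearby couplings, $x$ stays in the support, so $\Sigma(h-w)(x)=0$. Lemma 8 gives $\partial Q/\partial J_e=\Delta_e(h-w,h-w)\le0$. We could then lower $J'_e$, a contradiction.

So $w$ is supported on isolated vertices of $J'$. By (1), $\Sigma_{J'}h$ vanishes at every non-isolated vertex of $A$. Hence the restriction $h'$ of $h$ to $V\setminus A$ is supported on components of $J'$ that avoid $A$. This gives
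$$Q(J)\le Q(J')\le\Sigma_{J'}(h',h')\le\Sigma_{G\setminus A}(h,h),$$
which is (6).

For (7), apply (6) to $\lambda h+k/\lambda$. Since $\Sigma_G-\Sigma_{G\setminus A}$ has nonnegative entries, twice the left side of (7) is at most $(\lambda\sqrt{R(h,A)}+\sqrt{R(k,A)}/\lambda)^2$. Now optimize over $\lambda>0$.

The last claim follows from (7) and (2), because $\Sigma_{G\setminus U}$ vanishes between $A$ and $B$. □

### 3.3 Monotonicity

Deleting vertices removes noise as well as signal, so it is not clear that it cannot help a linear rule. We now show that it cannot help much.

Call a network *fine* if $\tanh J_e\ge1/2$ on every edge. Across an edge this strong, Lemma 1 shows that $\Sigma h$ changes by a factor of at most 2 for each charge $h$. A level function therefore changes by a factor of at most 4. So any path of such edges from $\{\psi\le\lambda\}$ to $\{\psi\ge\lambda\}$ meets the *layer*
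$$U_\lambda=\{\lambda\le\psi\le4\lambda\}.$$

**Lemma 10** *Let $H$ be fine, and let $G'$ have the same vertices and couplings at least as large. Let $\psi$ be a level function of $G'$, and let $0<a<b<\infty$. Suppose that $H$ and $G'$ agree on every pair with an endpoint in $\{a<\psi<b\}$. Then*
$$\rho_H(\{\psi\le a\},\{\psi\ge b\})\le2^{13}\sqrt{a/b}.$$

*Proof* We may assume $b/a\ge2^{26}$. Put $A=\{\psi\le a\}$, $B=\{\psi\ge b\}$, $A'=U_{64a}$ and $B'=U_{b/256}$.

Let $\mu$ be a charge on $A'\cup B'$. By Lemma 7 and (2), each of $R_{G'}(\mu,A)$ and $R_{G'}(\mu,B)$ is at most $\Sigma_{G'}(\mu,\mu)/4$. By (6),
$$\Sigma_H(\mu,\mu)\ge\Sigma_{G'\setminus(A\cup B)}(\mu,\mu)\ge\tfrac12\Sigma_{G'}(\mu,\mu).$$
Hence $\rho_H(A',B')\le2\rho_{G'}(A',B')\le2^{11}\sqrt{a/b}$, again by Lemma 7.

In $H$, the layer $B'$ separates $A$ from $B$, and $A'$ separates $A$ from $B'$. Lemma 9 gives $\rho_H(A,B)\le2\rho_H(A,B')\le4\rho_H(A',B')$. □

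**Lemma 11** *Let $H$ be a subnetwork of a fine network $G$.*

(a) *For every $A$, $R_H(o,A)\le2^{26}R_G(o,A)$.*

(b) *If $\rho_G(A,B)\le2^{-23}$, then $\rho_H(A,B)\le1/2$.*

*Proof* Add the missing vertices to $H$ as isolated vertices, which cannot decrease the quantities to be bounded. Call a network *intermediate* if its couplings lie between those of $H$ and $G$.

(a) We may assume that $r=R_G(o,A)$ lies in $(0,1)$. Among intermediate networks $G'$ with $R_{G'}(o,A)\le r$, choose one with the smallest sum of couplings. In $G'$, let $w$ be the equilibrium charge for $(o,A)$, and let $\psi=\Sigma w/\Sigma o$.

If $e$ has an endpoint $x$ with $\psi(x)<1$, then for all nearby couplings (5) gives
$$\partial R/\partial J_e=2\Delta_e(o,w)-\Delta_e(w,w)\ge2(1-\psi(x))\Delta_e(o,w)\ge0 .$$
By minimality, $G'$ and $H$ agree on $e$. Also $\psi(o)\le r$, and $\psi\ge1$ on the part of $A$ in the component of $o$. Apply Lemma 10 with $a=r$ and $b=1$.

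(b) We may assume $\rho_H(A,B)>0$. Let $\mu,\nu$ attain it, and define probability vectors by $p_x=\mu_x\Sigma_H\mu(x)$ and $q_y=\nu_y\Sigma_H\nu(y)$. Let $N=2^{15}$. For an intermediate network and charges $h$ on $A$ and $w$ on $B$ with entries at most 1, put
$$F=\sum_{x\in A}\big(p_x-h_x\Sigma h(x)\big)_++\sum_{y\in B}\big(q_y-w_y\Sigma w(y)\big)_++4N\,\Sigma(h,w).$$

In $G$, minimize $\Sigma(h,h)-2\sum_xp_x\ln h_x$ over positive vectors on $\operatorname{supp}p$. The minimizer satisfies $h_x\Sigma h(x)=p_x$, so $\Sigma(h,h)=1$ and $h_x\le1$. Choose $w$ from $q$ in the same way. For this choice, $F\le4N\rho_G(A,B)\le1/64$.

By compactness, among the triples $(G',h,w)$ with $F\le1/64$ there is one with the smallest sum of couplings. Let $\psi=\Sigma w/\Sigma h$ in $G'$. If $e$ has an endpoint with $1/N<\psi<N$, then for all nearby couplings (5) gives
$$\Delta_e(h,h)+\Delta_e(w,w)\le4N\Delta_e(h,w).$$
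Lowering $J_e$ slightly, with $h,w$ fixed, raises the two sums in $F$ by at most the decrease in $\Sigma(h,h)+\Sigma(w,w)$. So it does not raise $F$. By minimality, $G'$ and $H$ agree on $e$. Lemma 10 now gives
$$\rho_H(\{\psi\le1/N\},\{\psi\ge N\})\le1/4 .$$

Let $A^*=A\setminus\{\psi\le1/N\}$. On $A^*$ we have $\Sigma_{G'}h\le N\Sigma_{G'}w$, so $p(A^*)\le F\le1/64$. The restriction $\mu^*$ of $\mu$ to $A^*$ therefore satisfies
$$\Sigma_H(\mu^*,\mu^*)\le\Sigma_H(\mu^*,\mu)=p(A^*)\le1/64 .$$
The same bound holds for the restriction of $\nu$ to $B\setminus\{\psi\ge N\}$. By Cauchy–Schwarz, $\Sigma_H(\mu,\nu)\le\frac14+\frac18+\frac18$. □

### 3.4 Halving the capacity

Let $c=2^{-10}$. The next lemma says that a charge on any layer reproduces a fixed fraction of the effect of the class on most of the useful observations.

**Lemma 12** *In a fine network, let $w$ be the equilibrium charge for $(o,S)$, and put $\psi=\Sigma w/\Sigma o$ and $r=R(o,S)$. Suppose $0<r\le\lambda\le1$, and let $u$ be the equilibrium charge for $(o,U_\lambda)$. Then $\Sigma(u,u)\le4r/\lambda$. Moreover, the restriction $w'$ of $w$ to $\{\Sigma u<c\,\Sigma o\}$ satisfies $\Sigma(o,w')\le r/4$.*

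*Proof* The first claim follows from (1) and Lemma 7.

Let $z$ be the equilibrium charge for $(w',U_\lambda)$. On its support, $\Sigma z=\Sigma w'\le4\lambda\Sigma o\le4\lambda\Sigma u$. By Lemma 6,
$$R(w',U_\lambda)=\Sigma(w',z)\le16\lambda\,\Sigma(w',u)\le16\lambda c\,\Sigma(o,w').$$
Since $\psi(o)=r$ and $\psi=1$ on $\operatorname{supp}w$, the layer separates $o$ from $\operatorname{supp}w$. Thus (7) gives
$$\Sigma(o,w')^2\le4\cdot\frac{4r}{\lambda}\cdot16\lambda c\,\Sigma(o,w')=\frac r4\,\Sigma(o,w').\qquad\square$$

**Lemma 13** *Let $G$ be fine and connected, and suppose that $R=R_G(o,S)$ lies in $(0,2^{-464}]$. There are a removal process and a time $s$ such that*
$$\Pr(o\notin H_s)\le2^{512}R\qquad\text{and}\qquad\mathbf E\,R_{H_s}(o,S)\le R/2 .$$

*Proof* Set $T=2^{73}$, $\delta=2^{-50}$, $b=2^{-260}$ and $a=2^{-438}$. These satisfy
$$16T\sqrt{a/b}=c/4,\qquad 2^{32}\sqrt{b/\delta}=1/T .$$

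*The process.* Consider a state $H$, and let $r=R_H(o,S)$. By Lemma 11(a), $r\le2^{26}R\le a$. If $r=0$, which includes the case $o\notin H$, let all rates and all charges below be zero.

Otherwise, working in $H$, define $w$ and the layers as in Lemma 12. Let $\mu$ be the equilibrium charge for $(o,U_a)$, and let $u$ be the one for $(o,U_b)$. Let $v$ be the restriction of $w$ to the set where both $\Sigma\mu$ and $\Sigma u$ are at least $c\,\Sigma o$. Lemma 12 gives $\Sigma(o,v)\ge r/2$, and we have
$$\Sigma(v,v)\le\Sigma(o,v)\le r,\qquad\Sigma(u,u)\le4r/b,\qquad\Sigma(u,v)\ge cr/2,\qquad\Sigma v\le(4/c)\Sigma\mu.\tag{8}$$
The last inequality follows from Lemma 6, since $\Sigma v\le\Sigma w=\Sigma o\le\Sigma\mu/c$ on $\operatorname{supp}v$.

Use the rates $t_x=\mu_x/\Sigma o(x)=\mu_x/\Sigma\mu(x)$ on $\operatorname{supp}\mu$. Write $r_s,\mu_s,u_s,v_s$ for the values in state $H_s$, and put
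$$\mathcal G=\mathbf E\int_0^Tr_s\,ds,\qquad\bar v=\int_0^Tv_s\,ds .$$

It suffices to prove that $\mathcal G\le2^{72}R$. For then $\mathbf Er_s\le R/2$ at some time $s\le T$, and (3) and Lemma 12 give
$$\Pr(o\notin H_s)=1-\mathbf E\Gamma_s(o,o)=\mathbf E\int_0^s\Gamma_{s'}(o,\mu_{s'})\,ds'\le4\mathcal G/a\le2^{512}R .$$

*The estimates $v_s$ become nearly uncorrelated.* Apply (3) from time $s$ onward to the pair $(o,v_s)$. This gives
$$\mathbf E\Big(\int_s^T\Gamma_{s'}(\mu_{s'},v_s)\,ds'\ \Big|\ H_s\Big)\le\Gamma_s(o,v_s)\le r_s .$$
For $s<s'\le T$, (8) gives $\Gamma_T(v_s,v_{s'})\le\Gamma_{s'}(v_s,v_{s'})\le(4/c)\Gamma_{s'}(v_s,\mu_{s'})$. Therefore
$$\mathbf E\,\Gamma_T(\bar v,\bar v)\le8\mathcal G/c.\tag{9}$$

*Each $v_s$ stays correlated with $u_s$.* Work in any state with $r>0$. For a charge $h$, let $z_x=t_x\Sigma h(x)$, which is a charge on $U_a$. From $2z_xz_y\le z_x^2\mu_y/\mu_x+z_y^2\mu_x/\mu_y$ on $\operatorname{supp}\mu$, we get $\Sigma(z,z)\le\sum_xz_x^2/t_x=\Sigma(h,z)$. Thus
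$$\sum_xt_x\,\Sigma h(x)^2=\Sigma(h,z)\le2\Sigma(h,z)-\Sigma(z,z)\le R(h,U_a).$$
Lemma 7 gives $\rho(U_a,S)\le8\sqrt a$, since vertices of $S$ outside the component of $o$ are uncorrelated with $U_a$.

Now apply (3) from time $s$ onward to the pair $(u_s,v_s)$. By Cauchy–Schwarz, (2) and (8), the integrand is at most
$$8\sqrt a\,\sqrt{\Gamma_s(u_s,u_s)\Gamma_s(v_s,v_s)}\le16\sqrt{a/b}\;r_s .$$
Consequently
$$\mathbf E\big(\Gamma_T(u_s,v_s)\mid H_s\big)\ge cr_s/2-16T\sqrt{a/b}\;r_s=cr_s/4.\tag{10}$$

*Restoring the vertices near the class.* Let $\psi_0$ be the level function of the initial state. Put $L=\{\psi_0<\delta\}$ and $B=V\setminus L$. Then $o\in L$ and $S\subseteq B$. By Lemma 7,
$$\rho_G(L,S)\le2^{-23},\qquad R_G(o,B)\le4R/\delta .$$
Let $G'$ be the subnetwork of $G$ on $L$ together with the vertices of $H_T$. Since $G'\setminus L$ is a subnetwork of $H_T$, (6), (2) and Lemma 11(b) give $\Sigma_{G'}(\bar v,\bar v)\le\Gamma_T(\bar v,\bar v)+\frac14\Sigma_{G'}(\bar v,\bar v)$. Together with Lemma 11(a), this yields
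$$\Sigma_{G'}(o,\bar v)^2\le R_{G'}(o,S)\,\Sigma_{G'}(\bar v,\bar v)\le2^{27}R\;\Gamma_T(\bar v,\bar v).\tag{11}$$

We next show that restoring $L$ reconnects every $v_s$ to the class, in the sense that
$$\Gamma_T(u_s,v_s)\le8\,\Sigma_{G'}(o,v_s)+R/T.\tag{12}$$
We may assume $r_s>0$. Let $\Theta$ be the covariance matrix of the subnetwork on the vertices common to $G'$ and $H_s$. That subnetwork contains both $H_T$ and $H_s\setminus B$. Write $u_s=u'+u''$, where $u'$ is the restriction of $u_s$ to $\{\Theta o\ge\frac12\Gamma_so\}$.

On $\operatorname{supp}u'$ we have $\Theta u'\le\Gamma_su_s=\Gamma_so\le2\Theta o$. Lemma 6 gives
$$\Theta(u',v_s)\le8\,\Theta(o,v_s)\le8\,\Sigma_{G'}(o,v_s).$$

The charge $u''$ lies on the layer $U_b$ of $H_s$. On its support, $\Gamma_sv_s\le4b\,\Gamma_so\le8b\,(\Gamma_so-\Theta o)$. By (7), (2), (8) and Lemma 11(a),
$$\begin{aligned}\Theta(u'',v_s)&\le8b\,\big(\Gamma_s(o,u_s)-\Sigma_{H_s\setminus B}(o,u_s)\big)\le16b\sqrt{R_{H_s}(o,B)\,\Gamma_s(u_s,u_s)}\\&\le16b\sqrt{\frac{2^{28}R}{\delta}\cdot\frac{2^{28}R}{b}}=R/T .\end{aligned}$$
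Since $\Gamma_T\le\Theta$, these two bounds prove (12).

*Combining the bounds.* Integrate (12) over $s$ and take expectations. Bound the left side using (10), and the right side using (11), Jensen's inequality and (9). We obtain
$$2^{-12}\mathcal G\le R+2^{23}\sqrt{R\,\mathcal G},$$
which forces $\mathcal G\le2^{72}R$. □

*Proof of Theorem 2* By Lemma 5, only $\pi_G\le CR_G(o,S)$ remains.

We first make the network fine. Replace each edge, with $\theta=\tanh J_e$, by a path of $k$ edges having $\tanh J=\theta^{1/k}\ge1/2$. The new vertices are hidden. The distribution of the original variables is unchanged, and hence so is $R_G(o,S)$.

The probability $\pi_G$ is also unchanged. The odd edges of a sourceless current form an even subgraph drawn with weight $\prod\tanh J_e$, and each other edge is independently zero with probability $1/\cosh J_e$. So the nonzero edges of the double current are the union of two such even subgraphs and an independent percolation with probabilities $\tanh^2J_e$. Under this description, the set of fully open paths has the law of the original set of open edges.

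Now assume $G$ is fine. If $o\in H$ and $R_H(o,S)=0$, then the component of $o$ misses $S$, so $\pi_H=0$. We may therefore assume $R_G(o,S)>0$. Let $\Lambda$ be the largest value of $\pi_H/R_H(o,S)$ over the finitely many subnetworks with $R_H(o,S)>0$. It is attained by a connected subnetwork, whose capacity we call $R$.

If $R>2^{-464}$, then $\Lambda\le2^{464}$. Otherwise, Lemma 13 and (4), applied to that subnetwork, give
$$\Lambda R\le2^{512}R+\Lambda R/2 .$$
In both cases $\Lambda\le C$. □

*Proof of Theorem 1* The vector $\mathbf w$ is the equilibrium charge for $(o,S)$. Let $R=R_G(o,S)$. If $R=0$, then $I=0$ and the claim is trivial. Otherwise put $\ell=\mathbf w\cdot\mathbf X/\sqrt R$, so that $\mathbf E\ell^2=1$ and $\mathbf E(Y\ell)=\sqrt R$.

By Lemma 2, the second derivative of $\ln\mathbf Ee^{s\ell}$ is at most 1, so
$$\mathbf E\cosh(s\ell)\le e^{s^2/2}.\tag{13}$$
In particular, $\mathbf E\ell^4\le24\sqrt e<64$.

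Let $\tilde\ell$ be $\ell$ clipped to $[-M,M]$, where $M=4\sqrt C$. Then $|\ell-\tilde\ell|\le\ell^2/(4M)$. By Theorem 2,
$$|\mathbf E\,Y(\ell-\tilde\ell)|=|\mathbf E\,f(\ell-\tilde\ell)|\le\sqrt{CR}\cdot2/M=\sqrt R/2 .$$
If $\tau$ is uniform on $[-M,M]$, the average of $\operatorname{sign}(\ell+\tau)$ over $\tau$ is $\tilde\ell/M$. So for some $\tau$ the advantage is at least
$$\frac{\sqrt R}{2M}\ge\frac{\sqrt I}{8C}\ge\frac{\mathbf E|f|}{8C}=\frac{1-2\,\mathrm{opt}}{8C}.\qquad\square$$

## 4 A bound on the error exponent

In the sources of Bshouty and Long, the observed variables form conditionally independent groups, each driven by a single hidden variable. We can now let each group have an arbitrary ferromagnetic network behind it.

**Theorem 3** *Suppose that $\mathbf X^{(1)},\dots,\mathbf X^{(k)}$ are conditionally independent given $Y$. Suppose that each pair $(Y,\mathbf X^{(i)})$ comes from a ferromagnetic source whose Bayes error is at least $\eta>0$. Let* opt *be the Bayes error when all the groups are observed. Then some linear classifier has error rate at most*
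$$(4\,\mathrm{opt})^{1/(20C\ln(1/\eta))}.$$

*Proof* Let $f_i,I_i,R_i,\mathbf w_i$ refer to group $i$, and put $z_i=Y\,\mathbf w_i\cdot\mathbf X^{(i)}/2$. Using $e^{-z}\le1-z+2(\cosh z-1)$, (13) and $R_i\le1$, we get
$$\mathbf Ee^{-z_i}\le1-R_i/2+2(e^{R_i/8}-1)\le e^{-R_i/5}.$$
By symmetry the law of $z_i$ given $Y$ does not depend on $Y$, so the $z_i$ are independent. Hence $\operatorname{sign}(\sum_i\mathbf w_i\cdot\mathbf X^{(i)})$ errs with probability at most $\exp(-\sum_iR_i/5)$.

The quantity $\mathbf E\sqrt{1-f^2}$ is the Bhattacharyya coefficient of the two class-conditional distributions, so it is multiplicative over groups. Thus
$$4\,\mathrm{opt}\ge\mathbf E(1-f^2)\ge\prod_i\Big(\mathbf E\sqrt{1-f_i^2}\Big)^2\ge\prod_i(1-I_i)^2 .$$
Since $1-I_i\ge1-\mathbf E|f_i|\ge2\eta$ and $\eta\le1/2$, we have
$$\ln\frac1{1-I_i}\le I_i\Big(1+\ln\frac1{1-I_i}\Big)\le2I_i\ln(1/\eta).$$
Theorem 2 now gives $4\,\mathrm{opt}\ge\exp(-4C\ln(1/\eta)\sum_iR_i)$, which completes the proof. □

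## 5 Reconstruction on infinite graphs

Let $G$ be an infinite, connected, locally finite network. Its *free measure* is the limit of the distributions of increasing finite subnetworks, which exists by Griffiths's inequalities. Let $S_m$ be the set of vertices at distance at least $m$ from $o$. We say that *reconstruction is possible* if $\mathbf E(\sigma_o\mid\sigma_{S_m})$ does not tend to zero in $L^2$.

**Theorem 4** *Under the free measure, reconstruction is possible if and only if*
$$\sup_m\ \inf_\nu\ \sum_{x,y}\nu_x\nu_y\frac{\Sigma(x,y)}{\Sigma(o,x)\Sigma(o,y)}<\infty,$$
*where $\nu$ ranges over finitely supported probability vectors on $S_m$. Equivalently, there are nonnegative linear combinations of the variables in $S_m$ whose correlation with $\sigma_o$ stays bounded away from zero.*

*Proof* By local finiteness, every configuration of a finite set of vertices has positive probability under the free measure. So for finite $S$, both $I$ and $R(o,S)$ converge as the network grows, and $R\le I\le CR$ holds in the limit.

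Take suprema over finite $S\subseteq S_m$. By martingale convergence, the supremum of $I$ is $\mathbf E[\mathbf E(\sigma_o\mid\sigma_{S_m})^2]$. Substituting $w_x=\nu_x/\Sigma(o,x)$ shows that the supremum of $R$ is the reciprocal of the displayed infimum. □

## 6 Related work

On trees, Theorem 2 was known with a much better constant. There the double current is independent percolation with probabilities $\tanh^2J_e$, and the bound $\pi\le2R$ is due to Lyons (1992). The bound $I\le\pi$ on trees is a case of the information-percolation inequality of Abbe and Boix-Adserà (2020); see also Polyanskiy and Wu (2020). On graphs with cycles, those two papers treat independent labels with noisy edge observations, which is a different model from ours.

That linear estimates attain the Ising reconstruction threshold on trees follows from work of Kesten and Stigum (1966), Bleher, Ruiz and Zagrebnov (1995), Ioffe (1996) and Evans et al. (2000). Pemantle and Peres (2010) gave the exact capacity criterion for trees with bounded couplings, and Theorem 4 extends it to graphs with cycles. Some symmetry assumption is needed: Mossel (2001) showed that strongly asymmetric binary channels on trees permit reconstruction even where linear correlations tend to zero.

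Lemma 4 is a standard use of the switching lemma. The second-order estimate in Lemma 6 is modeled on the connectivity bounds in the appendix of Aizenman and Duminil-Copin (2021). The normalization in Lemma 11(b) is symmetric matrix scaling (Marshall and Olkin 1968), and Lemma 11(a) is an analogue of Rayleigh's monotonicity law. The Kozma–Nitzan inequality, proved for random-cluster models with $q\ge1$ by Jiang, Lang and Sun (2026), also controls connections to a set on an arbitrary graph. It concerns a different percolation, and we do not use it.

Bresler et al. (2018) give algorithms for learning ferromagnetic models with hidden variables under degree bounds. Garnier-Brun, Kulka and Lucibello (2026) study the learning of linear classifiers from data generated on a tree.

## 7 Conclusion

In a zero-field ferromagnet, hidden structure can conceal at most a constant factor of the Bayes advantage from linear classifiers. This holds whether or not the hidden variables have diverse effects.

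Our constant is enormous, and we expect the true one to be small. We have also not shown that the best linear error rate tends to zero with opt uniformly over all ferromagnetic sources. Theorem 3 proves this, with a power law, only for conditionally independent groups that are individually noisy. It remains open whether some linear classifier has error $O(\mathrm{opt}^{\gamma})$, for a universal $\gamma>0$, in every ferromagnetic source.
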